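# Backward stability and sample complexity of tensor-based Koopman approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AMUSEt algorithm approximates the Koopman operator on a tensor product basis, which it compresses by a sequence of truncated singular value decompositions. Its known convergence theorem is asymptotic and needs a spectral gap at every truncation. We prove a finite-data theorem that needs no gap and no assumption on the dynamics or the basis functions. With high probability, the output on $m$ independent transitions is *exactly* the infinite-data output for a nearby transition law. For order $p$, ranks $r$ and bounded mode sizes, the perturbation has size $O(\sqrt{pr^2\log(2p)/m})$, although the basis is exponentially large in $p$. The result extends to mixing trajectories and data-dependent ranks, and it yields operator-norm bounds for the true system. An explicit example shows that the rate is optimal up to the factor $\sqrt{\log(2p)}$.

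## 1 Introduction

Metastable and coherent sets of a dynamical system are commonly read off from the leading singular functions of its Koopman operator. In practice, the operator is replaced by a Galerkin matrix estimated from data, as in extended dynamic mode decomposition (EDMD) [2] and the variational approach for Markov processes [3].

For systems with many degrees of freedom, products of elementary functions form a rich basis, which can be handled in the tensor train (TT) format [4]. Nüske, Gelß, Klus and Clementi [1] introduced AMUSEt for this purpose; see [5, 6] for recent developments. Their main result [1, Theorem 1] concerns fixed bases and ranks. If every truncation falls in a spectral gap, the computed operator converges almost surely to a Galerkin projection on *multi-linear spectral subspaces*. No rate is given, and the proof uses convergence of the Gramian of the whole basis. Their largest example has $3^{20}$ basis functions and about $56{,}000$ snapshots, which is far from that regime.

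Later finite-data bounds for EDMD [7, 8, 9] treat a dictionary fixed in advance and grow with its size. The undersampled variant in [9] requires a bounded orthonormal system and approximate sparsity. The kernel bounds of [10] cover a single spectral truncation, under assumptions on the kernel and the covariance spectrum. For tensor networks, pseudo-dimension estimates [11] control bounded losses, whereas AMUSEt uses whitened second moments of possibly unbounded functions. The worst-case constant in the usual sampling bound for such moments is as large for low-rank tensors as for the full space [12].

In fact, the convergence in [1] can require exponentially many samples in the order $p$ (Section 4.1). We therefore start from the backward error: how much must the law of the process change for the computed result to become exact? Our contributions are the following.

- First, we bound this change for the whole algorithm, including all intermediate subspaces and singular values (Theorem 1). The bound involves no gaps, condition numbers or moments, and the required sample size is linear in $p$ up to a logarithm.
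- Second, we deduce operator-norm bounds for the true system on the computed subspaces, and a finite-data variational principle (Theorem 2).
- Finally, we construct bases for which AMUSEt has error at least $c\sqrt{D/m}$, where $D$ is the number of TT parameters, although its final subspaces are one-dimensional (Theorem 3).

Several ideas come from robust statistics. Comparing means after deleting small masses appears in [13, 14]. The link between $\chi^2$-reweighting and variance is used in [15]. Applying Vapnik–Chervonenkis (VC) theory to block sums is the method of [16], and the count of TT parameters is as in [11]. We combine these ideas with a separation argument to reproduce data-dependent moments exactly.

Section 2 fixes the setting, Section 3 proves the upper bounds, and Section 4 gives the lower bounds. Section 5 lists what remains open. Two probabilistic lemmas are proved in Appendix A.

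## 2 Basic Concepts

We recall Galerkin projections and AMUSEt, and then define the admissible perturbations. The letters $c,C$ denote positive absolute constants that may change between occurrences. Vectors carry the Euclidean norm $|\cdot|$ and matrices the spectral norm.

| Symbol | Meaning |
|---|---|
| $\vartheta,\ \widehat\vartheta,\ \vartheta'$ | true, empirical and perturbed law of a transition |
| $\mathcal K_\tau(\mathbb F,\mathbb H)$ | Galerkin projection, a map from $\mathbb H$ to $\mathbb F$ |
| $p,\ n_k,\ r_k$ | order, mode sizes, ranks |
| $\theta_k,\ \mathbb G^{:k}$ | reduced basis and subspace after $k$ steps |
| $D,\ D_+$ | number of entries of the cores and of the local Gramians |

### 2.1 Evolution Operators and Their Approximation

Let $\vartheta$ be the law of a pair $z=(x,y)$ of states separated by the lag time $\tau$, with marginals $\rho_0,\rho_1$. The Koopman operator
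$$\mathcal K_\tau g(x)=\mathbb E[g(y)\mid x]$$
is a contraction from $L^2_{\rho_1}$ to $L^2_{\rho_0}$. The dynamics may be deterministic.

Let vectors of functions $\theta(x)$ and $\tilde\theta(y)$ span spaces $\mathbb F$ and $\mathbb H$, and put
$$C(\theta)=\int\theta\theta^\top d\vartheta,\qquad A(\theta,\tilde\theta)=\int\theta\tilde\theta^\top d\vartheta .$$
When the Gramians are invertible, $\mathcal K_\tau(\mathbb F,\mathbb H)$ has the matrix $C(\theta)^{-1}A(\theta,\tilde\theta)$.

The data $z_i=(x_i,y_i)$ come from a stationary sequence with marginal law $\vartheta$, and $\widehat\vartheta$ is the empirical measure of $z_1,\dots,z_m$. A hat or a prime on an operator, matrix or subspace means that $\vartheta$ is replaced by $\widehat\vartheta$ or $\vartheta'$.

Let $\beta(\ell)$ be the supremum over $j$ of the total variation distance between the joint law of $(z_i)_{i\le j}$ and $(z_i)_{i\ge j+\ell}$ and the product of their laws. Independent pairs have $\beta(1)=0$. By induction, any $m'$ terms spaced $\ell$ apart are within total variation distance $(m'-1)\beta(\ell)$ of an independent sample; compare [17].

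### 2.2 Multi-linear Spectral Subspaces and AMUSEt

Let $\Psi=\psi_1\otimes\dots\otimes\psi_p$, where each $\psi_k$ is a measurable function with values in $\mathbb R^{n_k}$. Ranks satisfy $r_0=1$ and $1\le r_k\le r_{k-1}n_k$. Arbitrary *cores* $U_k\in\mathbb R^{r_{k-1}n_k\times r_k}$ define functions
$$\theta_0=1,\qquad \theta_k=U_k^\top(\theta_{k-1}\otimes\psi_k).\tag{1}$$

The cores form a *global SVD* for $\vartheta$ if each $U_k$ has orthonormal columns that span an invariant subspace of the *local Gramian* $C(\theta_{k-1}\otimes\psi_k)$ for its $r_k$ largest eigenvalues. Only positive eigenvalues are retained. The span of $\theta_k$ is then the multi-linear spectral subspace $\mathbb G^{:k}(\Psi)$. Changing the orthonormal basis of a chosen invariant subspace only rotates $\theta_k$ and does not affect later subspaces [1, Section 5.2]. Unlike [1], we allow ties at the cut, broken in any way.

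For the second basis $\Phi(y)$, the corresponding objects carry a tilde. AMUSEt computes global SVDs of both bases for $\widehat\vartheta$. It returns the matrix of
$$\widehat{\mathcal K}_\tau\big(\widehat{\mathbb G}^{:p}(\Psi),\widehat{\mathbb G}^{:p}(\Phi)\big)$$
in empirically orthonormal bases [1, Section 5.3].

We write $\xi_k(z)=(\theta_k(x),\tilde\theta_k(y))$ for the stacked vector, and
$$D=\sum_{k=1}^p\big(r_{k-1}n_kr_k+\tilde r_{k-1}\tilde n_k\tilde r_k\big),\qquad D_+=\sum_{k=1}^p\big((r_{k-1}n_k)^2+(\tilde r_{k-1}\tilde n_k)^2\big).$$
Then $D\le D_+$. If all ranks are at most $r$ and all mode sizes at most $n$, we have $D\le2pnr^2$ and $D_+\le2pn^2r^2$.

### 2.3 Perturbed Transition Laws

**Definition 1.** The set $\mathcal N(\varepsilon)$ consists of the measures $\vartheta'=w\vartheta+\nu$ with
$$0\le w\le1002,\qquad\int(w-1)^2d\vartheta\le\varepsilon^2,\qquad 0\le\nu\le\widehat\vartheta,\qquad\int d\nu\le\varepsilon^2 .$$

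Thus the true law is slightly reweighted, and at most a fraction $\varepsilon^2$ of the data is added. The value $1002$ comes from the proof and has no other significance.

For $\varepsilon\le1$, a probability measure in $\mathcal N(\varepsilon)$ is within total variation distance $\varepsilon$ of $\vartheta$. If the dynamics are deterministic, it describes the same map with a perturbed initial distribution. For $F\in L^2(\vartheta)$, the Cauchy–Schwarz inequality gives
$$\Big|\int F\,d\vartheta'-\int F\,d\vartheta\Big|\le\varepsilon\big(\|F\|_{L^2(\vartheta)}+\|F\|_{L^2(\widehat\vartheta)}\big).\tag{2}$$

## 3 Analysis of AMUSEt

AMUSEt reads a small number of empirical moments, but it chooses them using the data. Section 3.1 shows that such moments can be reproduced exactly if they depend polynomially on few parameters. Section 3.2 applies this to the cores, and Section 3.3 returns to the true system.

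### 3.1 Exact Matching of Empirical Moments

**Proposition 1.** Let $z_1,\dots,z_m$ be independent with law $\vartheta$. Let $T(u,z)\in\mathbb R^{d_2}$ be a polynomial in $u\in\mathbb R^{d_1}$ of degree at most $q\ge1$, with measurable coefficients. For $0<\alpha<1$, put
$$\varepsilon^2=C\,\frac{(d_1+d_2)\log(2q)+\log(1/\alpha)}m .$$
With probability at least $1-\alpha$, for every $u$ there is a probability measure $\vartheta'\in\mathcal N(\varepsilon)$ such that
$$\int T(u,z)\,d\vartheta'(z)=\int T(u,z)\,d\widehat\vartheta(z).$$

*Proof. Step 1: reductions.* Append the constant $1$ to $T$. Matching this component forces total mass one.

Choose a set $\Omega$ with $\vartheta(\Omega^c)\le\alpha/(2m)$ on which the finitely many coefficients of $T$ are bounded. With probability at least $1-\alpha/2$, all data lie in $\Omega$. It then suffices to match the mean of $T\mathbf 1_\Omega$. Indeed, replacing $w$ by $w\mathbf 1_\Omega$ afterwards matches the mean of $T$ and increases $\int(w-1)^2d\vartheta$ by at most $1/m$. We may therefore assume that the coefficients are bounded.

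For a large absolute constant $C_1$, set
$$J=\big\lceil C_1\big((d_1+d_2)\log(2q)+\log(1/\alpha)\big)\big\rceil\ge2,\qquad b=\frac mJ,\qquad a=\frac{1000}b .$$
If $a\ge1$, then $\varepsilon\ge1$ for large $C$, and we take $w=0$ and $\nu=\widehat\vartheta$. So let $a<1$.

Consider all functions $F=\langle v,T(u,\cdot)\rangle$. Let $\delta_i$ be independent Bernoulli variables with mean $1/J$, independent of the data, and put $S_F=\sum_i\delta_iF(z_i)$. Apply Lemma 1 of Appendix A with parameters $(u,v)$. With probability at least $1-\alpha/2$,
$$\mathbb P(S_F>t\mid z_1,\dots,z_m)\le\mathbb P(S_F>t)+10^{-3}\quad\text{for all }F\text{ and }t.\tag{3}$$
We work on this event.

*Step 2: a weight for a single function.* Fix $F$. Suppose first that $\vartheta(F\ne0)>a$. By continuity, there is $\lambda>0$ with $\int\min(F^2/\lambda^2,1)\,d\vartheta=a$. Let $\varphi$ be $F/\lambda$ clipped to $[-1,1]$. If instead $\vartheta(F\neq0)\le a$, put $\lambda=0$ and $\varphi=\operatorname{sign}F$. In both cases,
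$$\int\varphi^2d\vartheta\le a,\qquad\lambda\int\varphi^2d\vartheta=\lambda a .$$

Define $w=1+\varphi+1000\cdot\mathbf 1_{\{F>\lambda\}}$. Then $0\le w\le1002$ and $|w-1|\le1001|\varphi|$. Hence $\int(w-1)^2d\vartheta\le\varepsilon_0^2:=1001^2a$. Checking the cases $F<-\lambda$, $|F|\le\lambda$ and $F>\lambda$ gives
$$F\le\lambda\varphi+(F-\lambda)_+,\qquad Fw\ge\lambda\varphi+\lambda\varphi^2+1000\,(F-\lambda)_+ .\tag{4}$$

The sum $S_\varphi$ has mean $b\int\varphi\,d\vartheta$ and variance at most $ab=1000$. By the inequalities of Chebyshev and Markov, each of the events
$$S_\varphi>b\int\varphi\,d\vartheta+ab,\qquad S_{(F-\lambda)_+}>1000\,b\int(F-\lambda)_+\,d\vartheta$$
has unconditional probability at most $10^{-3}$. Outside these events, (4) gives $S_F\le b\int Fw\,d\vartheta$. By (3),
$$\mathbb P\Big(S_F>b\int Fw\,d\vartheta\ \Big|\ z_1,\dots,z_m\Big)\le0.003<\frac1{308}.\tag{5}$$

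*Step 3: the added data points.* Lemma 2 of Appendix A provides a set $I_+$ of at most $J$ indices such that, given the data, $S_F\ge J^{-1}\sum_{i\notin I_+}F(z_i)$ with probability at least $1/308$. Comparison with (5) yields
$$\frac1m\sum_{i\notin I_+}F(z_i)\le\int Fw\,d\vartheta .$$
Let $\nu$ put mass $1/m$ on $z_i$ for each $i\in I_+$. Then $w\vartheta+\nu\in\mathcal N(\varepsilon_0)$, and
$$\int F\,d\widehat\vartheta\le\int F\,d(w\vartheta+\nu).\tag{6}$$

*Step 4: separation.* Fix $u$, and let $\mathcal M$ be the set of vectors $\int T(u,\cdot)\,d\vartheta'$ with $\vartheta'\in\mathcal N(\varepsilon_0)$. The admissible weights form a convex, weak-$*$ compact subset of $L^\infty(\vartheta)$. The admissible measures $\nu$ form a compact polytope. Hence $\mathcal M$ is convex and compact.

By (6), no vector $v$ strictly separates $\int T(u,\cdot)\,d\widehat\vartheta$ from $\mathcal M$. The empirical mean therefore belongs to $\mathcal M$. Finally, $\varepsilon_0^2+1/m\le\varepsilon^2$ for large $C$. ∎

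### 3.2 Backward Stability of AMUSEt

We now obtain the central result. For independent pairs, take $\ell=1$.

**Theorem 1.** Let the law $\vartheta$ and the measurable product bases $\Psi,\Phi$ be arbitrary. For $0<\alpha<1$ and an integer $1\le\ell\le m$, put
$$\varepsilon(D)=C\sqrt{\frac{\ell\,\big(D\log(2p)+\log(\ell/\alpha)\big)}m}.$$
With probability at least $1-\alpha-m\beta(\ell)$, the following statements hold simultaneously for all ranks.

(i) For every choice of cores, there is a probability measure $\vartheta'\in\mathcal N(\varepsilon(D))$ under which all matrices $\xi_k\xi_k^\top$ and $|\xi_k|^2\xi_k\xi_k^\top$, $k\le p$, have the same means as under $\widehat\vartheta$.

(ii) For every run of AMUSEt, there is a probability measure $\vartheta'\in\mathcal N(\varepsilon(D_+))$ that reproduces these means and all local Gramians of the run. The computed cores form global SVDs for $\vartheta'$. With ties broken as in the run, we have $\widehat{\mathbb G}^{:k}=\mathbb G'^{\,:k}$ for both bases, and
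$$\widehat{\mathcal K}_\tau\big(\widehat{\mathbb G}^{:k}(\Psi),\widehat{\mathbb G}^{:k}(\Phi)\big)=\mathcal K'_\tau\big(\mathbb G'^{\,:k}(\Psi),\mathbb G'^{\,:k}(\Phi)\big)\qquad\text{for all }k\le p.\tag{7}$$

*Proof.* Suppose first that the pairs are independent, and fix the ranks. Let $u\in\mathbb R^D$ list the entries of all cores, and let $T(u,z)$ list the entries of the matrices in (i). By (1), $T$ has degree at most $4p$ in $u$. Since $r_k\le r_{k-1}n_k$, the number of its components is
$$2\sum_k(r_k+\tilde r_k)^2\le4D .$$
Proposition 1 gives (i) for these ranks.

For (ii), append to $T$ the entries of $(\theta_{k-1}\otimes\psi_k)(\theta_{k-1}\otimes\psi_k)^\top$ and their counterparts for $\Phi$. This adds $D_+$ components of degree at most $2p$, and Proposition 1 applies again.

Use failure probability $\alpha e^{-D}/2$ in each application, which only changes $C$. Because $D\ge\sum_k(r_k+\tilde r_k)$, the sum of $e^{-D}$ over all ranks is at most $(e-1)^{-2p}<1$. Thus both moment identities hold for all ranks and all cores with probability at least $1-\alpha$.

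For dependent data, split the indices into residue classes modulo $\ell$, of sizes $m_1,\dots,m_\ell$. Apply the independent case to each class with failure probability $\alpha/\ell$. By Section 2.1, all applications succeed with probability at least $1-\alpha-m\beta(\ell)$.

For given cores, average the resulting measures $w_j\vartheta+\nu_j$ with weights $m_j/m$. The average reproduces the means under $\widehat\vartheta$, and its second part is dominated by $\widehat\vartheta$. The squared radius for class $j$ is proportional to $1/m_j$. By convexity, the average lies in $\mathcal N(\varepsilon(D))$ or $\mathcal N(\varepsilon(D_+))$, respectively.

Since the identities hold for all cores, they hold for the computed ones. Each local Gramian is then the same under $\vartheta'$ and $\widehat\vartheta$, so each computed core is a valid choice for $\vartheta'$. The matrices $C(\theta_k)$, $C(\tilde\theta_k)$ and $A(\theta_k,\tilde\theta_k)$ are blocks of the mean of $\xi_k\xi_k^\top$. They also agree, which proves (7). ∎

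**Remark 1.**

(i) The system, the bases and the order may all vary with $m$. For independent pairs, the backward error tends to zero whenever $D_+\log(2p)=o(m)$.

(ii) Part (i) covers cores found by any method, provided the reduced matrix is assembled from the functions they encode. This includes single-basis AMUSEt, where $\Phi=\Psi$ and both sides use the same cores.

(iii) For a reversible process and symmetrized data, apply the proof to $T(u,(x,y))+T(u,(y,x))$ and then symmetrize $\vartheta'$. The perturbed process is again reversible, and $\nu$ is dominated by the symmetrized empirical measure.

For ergodic data without mixing, a gap-free limit statement remains.

**Proposition 2.** Let the data be ergodic, and fix bases whose partial products are square integrable. Almost surely, for all large $m$, the local Gramians of every run and the identity (7) are reproduced by a probability measure $w_m\vartheta$ with $\|w_m-1\|_\infty\to0$.

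*Proof.* Let $T(z)$ list all pairwise products of the constant $1$ and the entries of the partial products of both bases. Let $E$ be the range of the map $g\mapsto\int gT\,d\vartheta$ on $L^\infty(\vartheta)$. A vector $v$ is orthogonal to $E$ exactly when $\langle v,T\rangle=0$ almost surely. Hence $T\in E$ almost surely.

Fix a linear right inverse $R:E\to L^\infty(\vartheta)$ of this map, and put
$$w_m=1+R\Big(\int T\,d\widehat\vartheta-\int T\,d\vartheta\Big).$$
Then $w_m\vartheta$ reproduces the empirical mean of $T$, which determines all the required matrices. Since $E$ is finite-dimensional, the ergodic theorem gives $w_m\to1$ uniformly. ∎

Under the gap condition of [1], the subspaces and the projected operators depend continuously on $\int T\,d\vartheta$. Proposition 2 then recovers [1, Theorem 1].

### 3.3 Error Bounds for the True System

Work on the event of Theorem 1 and write $\varepsilon=\varepsilon(D)$. Fix a run of AMUSEt and a level $k$. Put $\mathbb F=\widehat{\mathbb G}^{:k}(\Psi)$ and $\mathbb H=\widehat{\mathbb G}^{:k}(\Phi)$. Let $\eta,\zeta$ be empirically orthonormal bases of these spaces, and define
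$$\widehat M=\widehat A(\eta,\zeta),\qquad\xi=(\eta(x),\zeta(y)),\qquad\Lambda^2=\Big\|\int|\xi|^2\xi\xi^\top d\widehat\vartheta\Big\| .$$
The number $\Lambda$ is computable from the run, and $\Lambda^2\le2\max_i|\xi(z_i)|^2$. If the vectors $\xi(z_i)$ have comparable lengths, then $\Lambda^2=O(r_k+\tilde r_k)$.

We denote by $\sigma_j$ the distance to the operators of rank less than $j$. For a compact operator, this is the $j$-th singular value.

**Theorem 2.**

(a) Suppose that $\|f\|_{L^4}^2\le L\|f\|_{L^2}^2<\infty$ for all $f\in\mathbb F\cup\mathbb H$, under both $\vartheta$ and $\widehat\vartheta$. If $\varepsilon L\le1/6$, then, in the operator norm induced by $L^2_{\rho_1}$ and $L^2_{\rho_0}$,
$$\big\|\widehat{\mathcal K}_\tau(\mathbb F,\mathbb H)-\mathcal K_\tau(\mathbb F,\mathbb H)\big\|\le12\,\varepsilon L .$$

(b) Without any moment assumption, put $R=\Lambda/\varepsilon$, $\bar\eta=\eta\mathbf 1_{\{|\eta|^2\le R\}}$ and $\bar\zeta=\zeta\mathbf 1_{\{|\zeta|^2\le R\}}$. This changes the bases on a set of probability at most $(4+2r_k+2\tilde r_k)\varepsilon^2$, and
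$$\|C(\bar\eta)-\mathrm{Id}\|,\quad\|C(\bar\zeta)-\mathrm{Id}\|,\quad\|A(\bar\eta,\bar\zeta)-\widehat M\|\ \le\ 6\,\varepsilon\Lambda .$$
In particular, $\sigma_j(\widehat M)\le\sigma_j(\mathcal K_\tau)+12\,\varepsilon\Lambda$ for every $j$.

*Proof.* Multiplying the $k$-th cores by invertible matrices, we can arrange that $\xi_k=\xi$. Take $\vartheta'=w\vartheta+\nu$ from Theorem 1(i) for these cores.

(a) Write $\|\cdot\|$ and $\|\cdot\|_\wedge$ for the true and empirical $L^2$-norms. For $f,g\in\mathbb F\cup\mathbb H$, regarded as functions of $z$, inequality (2) gives
$$\Big|\int fg\,d\widehat\vartheta-\int fg\,d\vartheta\Big|\le\varepsilon L\big(\|f\|\|g\|+\|f\|_\wedge\|g\|_\wedge\big).$$
Taking $f=g$ shows that $\|f\|_\wedge^2\le2\|f\|^2$. The right-hand side is therefore at most $3\varepsilon L\|f\|\|g\|$.

In bases that are orthonormal for $\vartheta$, we obtain $\|\widehat C-\mathrm{Id}\|\le3\varepsilon L$ and $\|\widehat A-A\|\le3\varepsilon L$, while $\|A\|\le1$. Hence
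$$\|\widehat C^{-1}\widehat A-A\|\le\frac{6\varepsilon L}{1-3\varepsilon L}\le12\,\varepsilon L .$$

(b) Let each of $f,g$ be the inner product of $\eta$ or $\zeta$ with a unit vector. Put $F=fg$, and let $\bar F$ be the same expression formed with $\bar\eta,\bar\zeta$. We have $|F|\le(f^2+g^2)/2\le|\xi|^2$. The matched fourth moments thus give
$$\int F^2d\vartheta'\le\int|F||\xi|^2d\vartheta'\le\Lambda^2 .$$
The matched second moments give
$$\int F\,d\widehat\vartheta-\int\bar F\,d\vartheta=\int F\,d\nu+\int(F-\bar F)w\,d\vartheta+\int\bar F(w-1)\,d\vartheta .$$

We bound the terms in absolute value.

- The first is at most $\varepsilon\Lambda$ by Cauchy–Schwarz.
- The second is at most $\Lambda^2/R=\varepsilon\Lambda$, because $F\ne\bar F$ implies $|\xi|^2>R$.
- In the third, the set $\{w\ge1/2\}$ contributes at most $\sqrt2\,\varepsilon\Lambda$ by Cauchy–Schwarz. On its complement, $|\bar F|\le R$ and $|w-1|\le2(w-1)^2$, so the contribution is at most $2\varepsilon\Lambda$.

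This proves the three matrix bounds. Moreover,
$$\vartheta(|\xi|^2>R)\le\vartheta(w<1/2)+\frac2{R^2}\int|\xi|^4d\vartheta'\le(4+2r_k+2\tilde r_k)\,\varepsilon^2 .$$

Finally, $A(\bar\eta,\bar\zeta)=E_0^*\mathcal K_\tau E_1$, where $E_0v=\langle v,\bar\eta\rangle$ and $E_1v=\langle v,\bar\zeta\rangle$. Both maps have squared norm at most $1+6\varepsilon\Lambda$. Therefore
$$\sigma_j(\widehat M)\le(1+6\varepsilon\Lambda)\,\sigma_j(\mathcal K_\tau)+6\varepsilon\Lambda ,$$
and the last claim follows from $\sigma_j(\mathcal K_\tau)\le1$. ∎

## 4 Examples

The first example shows why Theorem 2 needs a moment condition or a cut-off. The second shows that the factor $D$ cannot be reduced. In both, the pairs are independent, the dynamics are arbitrary, and every mode of $\Phi$ is the scalar $1$. Thus $\mathbb H=\operatorname{span}\{1\}$, and for $\mathbb F=\operatorname{span}\{f\}$,
$$\mathcal K_\tau(\mathbb F,\mathbb H)1=\frac{\int f\,d\vartheta}{\int f^2\,d\vartheta}\,f .\tag{8}$$

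### 4.1 A Rare State

Let $\rho_0(B)=2^{-p}$, and take $n_k=r_k=1$ and $\psi_k=1+\mathbf 1_B$. Nothing is truncated, so [1, Theorem 1] applies. The product $f=\prod_k\psi_k$ has $L^2$-norm at least $2^{p/2}$.

With probability at least $1-m2^{-p}$, no $x_i$ lies in $B$. The empirical operator then maps $1$ to $f$, and its error is at least $2^{p/2}-1$. Hence the convergence in [1] admits no general sample bound that is polynomial in $p$. The same output is exact for $\vartheta$ conditioned on $x\notin B$, in agreement with Theorem 1.

### 4.2 A Global SVD That Overfits

**Theorem 3.** Let $r\ge1$, $n\ge2$, $p\ge2r+3$ and $m\ge Cpnr^2$. There exist a distribution $\rho_0$ on a finite set, a product basis $\Psi$ of order $p$, and ranks at most $r+1$, with $cpnr^2\le D\le Cpnr^2$, such that the following holds with probability at least $1/100$. The final subspaces $\mathbb F,\mathbb H$ of AMUSEt are one-dimensional, they satisfy the moment condition of Theorem 2(a) with $L\le C$, and
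$$\big\|\widehat{\mathcal K}_\tau(\mathbb F,\mathbb H)-\mathcal K_\tau(\mathbb F,\mathbb H)\big\|\ge c\sqrt{D/m}.$$
On this event, a measure in $\mathcal N(\varepsilon)$ can reproduce the empirical mean of $\xi_p\xi_p^\top$ only if $\varepsilon\ge c\sqrt{D/m}$.

We make the global SVD return a sum of many centered functions, each weighted by its own empirical mean. The bias of such a sum is the mechanism behind Freedman's paradox [18].

*Proof. Step 1: the basis.* Put $p_0=p-r-3\ge r$ and $Q=p_0(n-1)r^2$. With probability $1/2$, the state is a *signal*. A signal consists of independent uniform signs $s_1,\dots,s_r$ and $\omega_{kj}$, where $1\le k\le p_0$ and $1\le j<n$. Set $s_0=1$. The remaining probability is shared equally by $r+1$ *anchors*, labelled $0,\dots,r$, and one *reader*.

Let $e_0,\dots,e_r$ be the unit vectors of $\mathbb R^{r+1}$, and put $v=(-r,1,\dots,1)$. For a small $t>0$, the table lists, mode by mode, a vector $\psi^0$ followed by a weight $g$.

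| Modes | Signal | Anchor $a$ | Reader | Rank |
|---|---|---|---|---|
| first | $(s_0,\dots,s_r)$; $1$ | $e_a$; $1$ | $v$; $1$ | $r+1$ |
| learning, $k=1,\dots,p_0$ | $(1,\omega_{k1},\dots,\omega_{k,n-1})$; $t$ | $(1,0,\dots,0)$; $1/t$ if $a=0$, else $1$ | $(1,0,\dots,0)$; $t$ | $r+1$ |
| sign, $b=1,\dots,r$ | $(1,s_b)$; $t^2$ | $(0,1)$ if $a=b$, else $(1,0)$; $1$ | $(1,1)$; $t^2$ | $r+1$ |
| reading | $1$; $t^2$ | $1$; $t^2$ | $1$; $1$ | $1$ |
| last | $1$; $1$ | $0$; $1$ | $0$; $1$ | $1$ |

Number the modes consecutively, and set $\psi_k=\psi_k^0\,g_k/g_{k-1}$ with $g_0=1$. The quantities $D$, $Q$ and $pnr^2$ are comparable.

We have $\theta_k=g_k\theta_k^0$, where $\theta_k^0$ obeys (1) with $\psi_k^0$. Step $k$ therefore selects the dominant eigenspace of
$$G=\sum_{i=1}^m g_k(x_i)^2\,\big[(\theta^0_{k-1}\otimes\psi_k^0)(\theta^0_{k-1}\otimes\psi_k^0)^\top\big](x_i).$$

*Step 2: the output.* Consider data that contain the reader and all anchors. Let $N_a$ be the number of occurrences of anchor $a$. For a function $\chi$ of the signs, let $S(\chi)$ be its sum over the signals in the data. The $O$-terms below refer to $t\to0$ with $m,p,n,r$ fixed. They are uniform because there are only finitely many data sets.

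We may take the first core to be the identity. Suppose that, before a learning mode, $\theta^0$ equals $(s_0,\dots,s_r)+O(t^2)$ on signals, $e_a+O(t^4)$ on anchor $a$, and $v+O(t^4)$ on the reader.

Split $G$ into blocks according to the first entry of $\psi^0$ and its remaining entries. Then $G_{22}=O(t^2)$, and
$$G_{11}=\operatorname{diag}(t^{-2}N_0,N_1,\dots,N_r)+O(t^2),\qquad(G_{21})_{(b,j),a}=t^2S(s_as_b\omega_{kj})+O(t^4).$$
For small $t$, the eigenvalues of $G_{11}$ are at least $1/2$. The matrix $G$ differs from $\operatorname{diag}(G_{11},0)$ by $O(t^2)$. By the Davis–Kahan theorem, its dominant eigenspace is the graph of a matrix $Z=O(t^2)$.

Invariance of this graph means that $G_{21}+G_{22}Z=ZG_{11}+ZG_{12}Z$. Consequently,
$$Z=G_{21}\operatorname{diag}(0,N_1^{-1},\dots,N_r^{-1})+O(t^4).$$
We may take the core $\binom{\mathrm{Id}}{Z}(\mathrm{Id}+Z^\top Z)^{-1/2}=\binom{\mathrm{Id}}{Z}+O(t^4)$. Up to $O(t^4)$, this step changes neither the anchors, nor the reader, nor component $0$ on signals. On signals, it adds
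$$\frac{t^2}{N_a}\sum_{b=0}^r\sum_jS(s_as_b\omega_{kj})\,s_b\omega_{kj}+O(t^4)$$
to component $a\ge1$. In particular, our supposition persists.

In sign mode $b$, the states other than the anchors contribute $O(t^4)$ to $G$. Up to $O(t^4)$, we may take the core with columns $e_a\otimes\psi^0(\text{anchor }a)$. It multiplies component $b$ by $s_b$ on signals and changes nothing else. After all sign modes, the leading term on signals is $(1,\dots,1)$.

The reading core is $v/|v|+O(t^4)$, and $v$ is orthogonal to this leading term. The last mode restricts the result to signals. Hence $\mathbb F=\operatorname{span}\{h+O(t^2)\}$, where $h$ vanishes off the signals and, on signals,
$$h=\frac mr\sum_{a=1}^r\sum_{b=0}^r\sum_{k,j}\frac{S(s_as_b\omega_{kj})}{N_a}\,s_as_b\omega_{kj}=\sum_\chi\gamma_\chi S(\chi)\,\chi .\tag{9}$$
The last sum runs over the distinct monomials that occur, after using $s_a^2=1$. They have degree one, two or three, so $\int h\,d\vartheta=0$.

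*Step 3: the bias.* Since $m\ge Cpnr^2$, Chebyshev's inequality gives the following with probability at least $1/2$. The number $M$ of signals is at least $m/4$, and the count of each anchor and of the reader is within a factor two of its mean. Condition on the types of all samples, with these counts.

The monomials of degree two or three have coefficients $\gamma_\chi$ of order one, and their number is of order $Q$. The $p_0(n-1)$ monomials of degree one have coefficients of order $r$. Therefore
$$\gamma_\chi\ge c,\qquad cQ\le\sum_\chi\gamma_\chi\le CQ,\qquad\sum_\chi\gamma_\chi^2\le CQ .$$

Put $W=\sum_ih(x_i)=\sum_\chi\gamma_\chi S(\chi)^2$. We have $\mathbb ES(\chi)^2=M$ and $\mathbb ES(\chi)^4\le3M^2$, so $\mathbb EW^2\le3(\mathbb EW)^2$. By the Paley–Zygmund inequality, $W\ge cmQ$ with conditional probability at least $1/12$. Also,
$$\int h^2d\vartheta=\tfrac12\sum_\chi\gamma_\chi^2S(\chi)^2\ge cW .$$

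At a signal $x_i$, we have $h(x_i)=\sum_\chi\gamma_\chi+h^{(i)}(x_i)$, where $h^{(i)}$ is (9) with $x_i$ omitted from each $S(\chi)$. The function $h^{(i)}$ is independent of $x_i$. Bonami's inequality [19, Chapter 9] states that $\mathbb Ef^4\le9^3(\mathbb Ef^2)^2$ for polynomials $f$ of degree at most three in uniform signs. It gives
$$\mathbb E\,h(x_i)^4\le C(Q^4+m^2Q^2)\le Cm^2Q^2 .$$
By Markov's inequality, with total probability at least $1/48$,
$$\int h\,d\widehat\vartheta\ge cQ,\qquad\int h^2d\vartheta\ge cmQ,\qquad\int h^4d\widehat\vartheta\le Cm^2Q^2.\tag{10}$$

Bonami's inequality also gives $\|h\|^2_{L^4(\vartheta)}\le C\|h\|^2_{L^2(\vartheta)}$. Apply Proposition 1 with $\alpha=1/100$ to $T(u,\cdot)=(\sum_\chi u_\chi\chi)^2$, extended by zero off the signals. Outside an event of probability $1/100$, it yields
$$\int h^2d\widehat\vartheta\ge\int h^2w\,d\vartheta\ge\big(1-C\sqrt{Q/m}\big)\int h^2d\vartheta\ge\tfrac12\int h^2d\vartheta .\tag{11}$$

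Thus (10) and (11) hold together with probability at least $1/100$. They give the moment condition for $\operatorname{span}\{h\}$ with $L\le C$. By (8), the true projected operator for this space is zero, while the empirical one has norm
$$\frac{\int h\,d\widehat\vartheta}{\int h^2d\widehat\vartheta}\,\|h\|_{L^2(\vartheta)}\ge c\,\frac{Q\sqrt{mQ}}{mQ}=c\sqrt{Q/m}.$$
Since there are finitely many data sets, one sufficiently small deterministic $t$ preserves these bounds for $\mathbb F$, up to constants.

Finally, the proof of Theorem 2(a) uses only a measure in $\mathcal N(\varepsilon)$ with the empirical second moments. If such a measure exists, then $\varepsilon L>1/6$ or $12\varepsilon L\ge c\sqrt{D/m}$. Both cases give the last claim. ∎

For bounded $n$, this example has $D_+\le CD$. It therefore also matches Theorem 1(ii), up to the factor $\sqrt{\log(2p)}$.

## 5 Summary

With high probability, the finite-data output of AMUSEt is the exact infinite-data output for a nearby process. This needs no spectral gaps and no assumptions on the basis. For independent pairs, the reduced operator has backward error $O(\sqrt{D\log(2p)/m})$, and the algorithm itself can attain $\sqrt{D/m}$. The same rate controls the operator-norm error on the computed subspaces when their fourth moments are comparable to their second moments.

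We have not decided whether the logarithm is needed, or whether $D_+$ can be replaced by $D$ in Theorem 1(ii) for large mode sizes. The absolute constants are not optimized. Our bounds concern the sampling error only. How well the selected subspaces capture the slow dynamics still depends on the basis and the ranks.

## Appendix A: Auxiliary Results

Throughout, $J\ge2$ is an integer and $\delta_1,\dots,\delta_m$ are independent Bernoulli variables with mean $1/J$, independent of the data. We use two standard facts.

- A class of sets defined by one inequality that is polynomial of degree at most $q$ in $d$ real parameters has VC dimension at most $Cd\log(2q)$ [20, Theorem 8.3].
- On any $J$ points, the normalized Rademacher average of a class of sets of VC dimension $V$ is at most $C\sqrt{V/J}$ [21, Section 8.3].

**Lemma 1.** Let $z_1,\dots,z_m$ be independent. Let $F_u(z)$ be a polynomial in $u\in\mathbb R^d$ of degree at most $q\ge1$, with measurable coefficients, and put $S_u=\sum_i\delta_iF_u(z_i)$. With probability at least $1-\alpha$,
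$$\sup_{u,t}\big[\mathbb P(S_u>t\mid z_1,\dots,z_m)-\mathbb P(S_u>t)\big]\le C\sqrt{\frac{d\log(2q)}J}+\sqrt{\frac{\log(1/\alpha)}{2J}} .$$

*Proof.* Give each index an independent uniform label in $\{1,\dots,J\}$. Let $S_{u,j}$ be the sum of $F_u(z_i)$ over the block with label $j$, and put
$$\Delta=\sup_{u,t}\frac1J\sum_{j=1}^J\big[\mathbf 1_{\{S_{u,j}>t\}}-\mathbb P(S_{u,j}>t\mid\text{labels})\big].$$
The suprema can be restricted to rational parameters and are therefore measurable. To see this, approximate $t$ from above and approximate $u$ at a faster rate; the indicators then converge pointwise.

Given the labels, the blocks are independent. For any finite block, $S_{u,j}-t$ is a polynomial of degree at most $q$ in $(u,t)$, regardless of the length of the block. Symmetrization and the two facts above give
$$\mathbb E[\Delta\mid\text{labels}]\le\mu:=C\sqrt{d\log(2q)/J}.$$
Changing one block changes $\Delta$ by at most $1/J$. The bounded differences inequality, applied given the labels, yields
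$$\mathbb Ee^{s\Delta}\le e^{s\mu+s^2/(8J)}\qquad(s>0).$$

The indicator vector of each block has the law of $(\delta_i)$. The supremum in the statement is therefore at most $\mathbb E[\Delta\mid z_1,\dots,z_m]$. By Jensen's inequality, this conditional expectation satisfies the same exponential bound. Chernoff's inequality completes the proof. ∎

The second lemma is a small-deviation estimate. Its proof uses the fourth moment method, as in [22].

**Lemma 2.** Let $J\le m$ and $a_1,\dots,a_m\in\mathbb R$. There is a set $I_+$ of at most $J$ indices such that
$$\mathbb P\Big(\sum_i\delta_ia_i\ge\frac1J\sum_{i\notin I_+}a_i\Big)\ge\frac1{308}.$$

*Proof.* Let $I$ index the $J$ entries of largest modulus, and put $\lambda=\min_{i\in I}|a_i|$. Split $I$ into $I_+$, where $a_i\ge0$, and $I_-$, where $a_i<0$.

Consider the event that no index of $I_-$ is selected and, in case $|I_+|\ge J/2$, at least one index of $I_+$ is selected. Its probability is at least $\frac14(1-e^{-1/2})\ge\frac1{11}$. On this event,
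$$\sum_{i\in I}\delta_ia_i\ge\frac1J\sum_{i\in I_-}a_i+\frac\lambda2 .\tag{12}$$
Indeed, if $|I_+|\ge J/2$, the left-hand side is at least $\lambda$. Otherwise it is nonnegative, while the right-hand side is nonpositive.

The variable $Y=\sum_{i\notin I}(\delta_i-1/J)a_i$ is independent of this event. Its summands are centered and bounded by $\lambda$. With $\sigma^2=\mathbb EY^2$, we thus have $\mathbb EY^4\le3\sigma^4+\lambda^2\sigma^2$.

If $\sigma\le\lambda/2$, Cantelli's inequality gives $\mathbb P(Y\ge-\lambda/2)\ge1/2$. Otherwise $\mathbb EY^4\le7\sigma^4$. The inequalities of Cauchy–Schwarz and Hölder then give
$$\mathbb P(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\sigma^2}\ge\frac{\sigma^4}{4\,\mathbb EY^4}\ge\frac1{28}.$$

Hence (12) and $Y\ge-\lambda/2$ hold together with probability at least $1/308$. Adding these two inequalities proves the claim. ∎
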